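# The Score Precision Needed to Resolve Colliding Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

A score field determines the tangents and curvatures of the branches at a junction, but existing error bounds degenerate as branches approach each other. We determine how accurate the score must be when no separation is assumed. The data lie on at most $s$ branches of dimension $d$ and smoothness $C^\beta$. Their contact is arbitrary, their count, positions and densities are unknown, and the score is observed at one noise level $\sigma$.

For $1<r<\beta$, we seek branch positions to accuracy $\sigma^r$ and $m$th derivatives to accuracy $\sigma^{r(1-m/\beta)}$. The critical normalized score error is $\sigma^{A_s(r)+o(1)}$, where $A_s$ is an explicit convex piecewise linear function. The theory of colliding point sources suggests $A_s(r)=(2s-1)(r-1)$. This holds exactly when $(2s+1)(r-1)\le 6(\beta-1)$. At finer resolutions, outer branches can hide inner ones. As $r\uparrow\beta$ the exponent tends to $3\cdot2^{s-2}(\beta-1)$ for $s\ge2$, and at each fixed $r$ it grows like $e^{c\sqrt s}$ with an explicit $c$. No polynomial precision reaches $r>\beta$. We also obtain the exact exponent for the score-matching loss, attain the threshold with a bounded number of queries, and find the sample-size exponent for the limiting resolution.

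## 1 Introduction

The score of a Gaussian-smoothed distribution is both the training target of a diffusion model and a probe of the data's support. Zhao and Ni [1, 2] showed that it remains informative where several branches meet. One noise level reveals the tangent rays, and a matched pair of levels reveals the curvature and density slope of each branch. For $C^{2,\alpha}$ curves with supplied rays and normalized score error $\epsilon$, their curvature error is of order

$$
\frac{\sigma^\alpha+\epsilon/\sigma}{\text{smallest singular value of the query design}} .
$$

The denominator degenerates when rays collide, and branches with a common tangent are excluded. Their experiments also show recovered geometry getting worse while the score error falls. This leaves a basic question: how small must the score error be to certify every branch, whatever the arrangement of the branches?

There is a natural guess. A cross-section through $s$ nearby branches looks like $s$ nearby point sources. Locating such sources to a fraction $\delta$ of the blur width takes precision $\delta^{2s-1}$ [6–10]. One might therefore expect precision $\sigma^{(2s-1)(r-1)}$ to give position error $\sigma^r$.

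The guess fails once there are three branches. A $C^\beta$ branch can oscillate with amplitude almost $\sigma^\beta$ at a wavelength below $\sigma$. After smoothing, it acts as a thin layer with many adjustable moments. These moments can cancel the signal of a tighter group of branches nearby, and each further layer can double the order of the cancellation. We call this effect *screening*.

Screening accounts for the entire loss. Call integers $M_0,\dots,M_k$ a *chain* if

$$
0\le k<s,\qquad M_0=2(s-k),\qquad M_{i-1}<M_i<2M_{i-1}.
$$

The exact precision exponent is

$$
A_s(r)=\max_{\text{chains}}\left\{(M_k-1)(\beta-1)-(\beta-r)(M_0-1)\prod_{i=1}^k\frac{M_{i-1}}{2M_{i-1}-M_i}\right\}.
\tag{1}
$$

The chain with $k=0$ gives the point-source exponent.

**Contributions.**

1. We prove matching bounds for the score error that certifies branch jets of every order below $\beta$. They hold in every branch dimension and codimension, with no separation and no supplied tangents.
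2. We locate the exact point at which the exponent $2s-1$ fails and determine the growth of its replacement.
3. After localization to accuracy $\sigma$, a number of score evaluations independent of $\sigma$ attains the threshold. Additional or adaptive queries near the data cannot improve it.
4. For noisy samples, the critical sample size for approaching resolution $\sigma^\beta$ is $\sigma^{-d-3\cdot2^{s-1}(\beta-1)}$ when $s\ge2$.

**Example.** Take $C^{2,\alpha}$ curves with densities bounded above and below. Score precision $\sigma^a$ guarantees every curvature rate $\sigma^{\alpha'}$ with $\alpha'<\alpha$ if and only if $a\ge K_s(1+\alpha)$, where:

| Branches $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 16 |
|---|---|---|---|---|---|---|---|
| Point-source prediction | 1 | 3 | 5 | 7 | 9 | 11 | 31 |
| True value $K_s$ | 1 | 3 | 6 | 12 | 24 | 48 | 49152 |

## 2 Model and Branchwise Target

Fix $1\le d<D$, $s\ge1$, $\beta>1$, and a constant $L$ that is sufficiently large in terms of $s$ and $d$. For integer $\beta$, the class $C^\beta$ means $C^{\beta-1,1}$.

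**Definition 2.1 (Branches and models).** A *branch* consists of:

- orthonormal affine coordinates $x=(x',x'')\in\mathbb R^d\times\mathbb R^{D-d}$;
- a graph $\gamma(u)=(u,f(u))$ with $\|\nabla f\|_{C^{\beta-1}(\mathbb R^d)}\le L$;
- a compact convex set $U\subset\mathbb R^d$ containing a ball of radius $1/L$, with $\gamma(U)\subset B(0,L)$;
- a measurable density $\rho:U\to[1/L,L]$.

Its *edge* is $\gamma(\partial U)$ and its *equation* is $\Psi(x)=x''-f(x')$. A *model* is a nonempty list of at most $s$ branches. We denote it by its measure $\mu=\sum_j(\gamma_j)_\#(\rho_j\,du)$.

Branches may meet along edges, cross, touch or coincide. Junctions of short $C^{2,\alpha}$ half-branches are the case $d=1$, $\beta=2+\alpha$. Every model satisfies

$$
\mu(B(x,t))\le Ct^d\ \text{ for all }x,t,\qquad
\mu(B(x,t))\ge ct^d\ \text{ for }x\in\operatorname{supp}\mu,\ t\le1 .
\tag{2}
$$

For an integer $0\le m<\beta$, compare a branch $\gamma$ with a second model $\nu$ through

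$$
\Delta_m(\gamma,u;\nu)=\min_{\Psi\text{ of }\nu}\ \max_{l\le m}\,|\nabla^l(\Psi\circ\gamma)(u)| .
$$

Let $\Delta_m(\mu,\nu)$ be the maximum over the branches of $\mu$ and over $u\in U$. For example, at every point of every branch of $\mu$, some graph of $\nu$ reproduces the position, tangent plane and curvature within $C\Delta_2(\mu,\nu)$.

Let $p_\mu$ be the convolution of $\mu$ with the Gaussian density of covariance $\sigma^2I_D$, and let $F_\mu=\sigma\nabla\log p_\mu$. With $Z$ standard Gaussian, put

$$
\varepsilon(x)^2=\mathbb E\,|(F_\mu-F_\nu)(x+\sigma Z)|^2,\qquad
\mathcal L_p(\mu,\nu)=\|\varepsilon\|_{L^p(\mu)} .
$$

Thus $\mathcal L_2^2=\int|F_\mu-F_\nu|^2p_\mu$ is the score-matching loss, and $\mathcal L_\infty$ is the worst local root-mean-square error.

Throughout, $\sigma\to0$, and constants do not depend on $\sigma$ or on the models. A quantity is *negligible* if it is smaller than every power of $\sigma$. We write $R=\log^{2/3}(1/\sigma)$, so that $e^{CR}=\sigma^{-o(1)}$ while $e^{-cR^2}$ is negligible.

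## 3 The Resolution Law

The main result identifies the smallest score error that a given geometric error can produce.

**Theorem 3.1 (Sharp score precision).** Let $p\in\{2,\infty\}$ and let $0\le m<\beta$ be an integer. For $1<r<\beta$,

$$
\inf\Big\{\mathcal L_p(\mu,\nu):\ \Delta_m(\mu,\nu)\ge\sigma^{r(1-m/\beta)}\Big\}
=\sigma^{A_s(r)+rd/(p\beta)+o(1)} .
\tag{3}
$$

For $r>\beta$, the infimum is negligible.

This gives a certificate for learned scores. Suppose a field has $L^2(p_\mu)$ error at most $\sigma^a$, where $a>A_s(r)+rd/(2\beta)$. Any model whose score fits that field to the same tolerance then reproduces all $m$-jets of $\mu$ within $\sigma^{r(1-m/\beta)}$. For smaller $a$, an exact score of a wrong model can pass the same test.

**Theorem 3.2 (Growth of the exponent).** The function $A_s$ is convex, piecewise linear and strictly increasing on $(1,\beta)$. Moreover:

1. $A_s(r)=(2s-1)(r-1)$ if and only if $(2s+1)(r-1)\le6(\beta-1)$.
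2. For $s\ge2$, $\ \lim_{r\uparrow\beta}A_s(r)=3\cdot2^{s-2}(\beta-1)$.
3. For fixed $1<r<\beta$, as $s\to\infty$,
$$
\log A_s(r)\sim\sqrt{s\log\frac{\beta-1}{\beta-r}} .
$$

At any fixed power-law resolution below the noise scale, the required number of accurate digits therefore grows faster than every polynomial in the branch count.

Appendix A proves Theorem 3.2. The next two sections supply the two sides of Theorem 3.1, and Appendix D combines them.

## 4 Why Outer Branches Hide Inner Ones

Three branches show the mechanism. In this paragraph only, measure heights in units of $\sigma$. Place signed weights $-1,3,-3,1$ at heights $\delta,2\delta,3\delta,4\delta$. This uses two branches from each model and leaves a signal of size $\delta^3$. Add to both models a branch at height $y\gg\delta$ that oscillates with amplitude $\eta\approx\sigma^{\beta-1}$. Adjusting its mass, mean and variance, together with the four weights, reduces the signal to $\delta^3y^3$. The variance must change by about $\delta^3/y$, which is possible when $y\ge\delta^3/\eta^2$. The remaining signal is $\delta^{12}/\eta^6$, in agreement with

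$$
A_3(r)=\max\{5(r-1),\ 12(r-1)-6(\beta-1)\}.
$$

**Proposition 4.1 (Screened junctions).** Let $1<r<\beta$, $a<A_s(r)$ and $R\sigma^{r/\beta}\le H\le1/4$. For small $\sigma$ there are models $\mu,\nu$ of equal mass with the following properties.

1. All branches start at the origin with distinct tangent planes, and $\Delta_m(\mu,\nu)\ge c\sigma^rH^{-m}$ for $0\le m<\beta$.
2. At every $z$ within $R\sigma$ of $\operatorname{supp}\mu$,
$$
|p_\nu(z)/p_\mu(z)-1|+|F_\mu(z)-F_\nu(z)|\le\sigma^a .
$$
If also $|z|\ge3H$, the left side is negligible.
3. If $H=1/4$, each derivative of each density is bounded uniformly in $\sigma$.

By the last property, screening persists for smooth densities: the case $m=0$, $p=\infty$ of (3) remains sharp for them. The same estimates hold at noise level $\lambda\sigma$ for any fixed $\lambda>1$, so a matched second scale does not remove the obstruction.

The proof writes the difference of the models as a divided difference with repeated nodes. Simple nodes become inner branches. Each repeated node becomes one oscillating branch in each model. Appendix B gives the construction.

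## 5 Recovering Branches without Separation

The positive direction turns a jet error into a position error, and a position error into a moment error.

Fix $1<r<\beta$. Call $x_*\in\operatorname{supp}\mu$ *exposed* if it is at distance at least $\sigma^rR^{-\beta}$ from $\operatorname{supp}\nu$ and at least $R^2\sigma$ from every edge of both models. Put $H_r=\sigma^{r/\beta}/R$.

**Lemma 5.1 (Exposed ball).** There is $\theta>0$ such that the following holds for small $\sigma$. If a branch $\gamma$ of $\mu$ and a point $u_0\in U$ satisfy $\Delta_m(\gamma,u_0;\nu)\ge\sigma^{r(1-m/\beta)}$, then $U\cap B(u_0,H_r)$ contains a ball of radius $\theta H_r$ whose image under $\gamma$ consists of exposed points.

For a window center $\bar x$, let $\bar\mu$ be $\sigma^{-d}$ times the image of $\mu$ under $x\mapsto(x-\bar x)/\sigma$. Define

$$
\Lambda_\mu(z)=\int e^{\langle z,x\rangle-|x|^2/2}\,d\bar\mu(x),
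\qquad\text{so that}\qquad
\nabla\log\Lambda_\mu(z)=z+F_\mu(\bar x+\sigma z).
\tag{4}
$$

The derivatives of $\Lambda_\mu$ at zero are the moments of $e^{-|x|^2/2}\bar\mu$.

**Proposition 5.2 (Moment gap).** There is an integer $l_*=l_*(s,\beta)$ with the following property. If $x_*$ is exposed, $|\bar x-x_*|\le\sigma$, and $\lambda$ lies between fixed positive constants, then

$$
\max_{l\le l_*}|\nabla^l(\Lambda_\mu-\lambda\Lambda_\nu)(0)|\ge\sigma^{A_s(r)+o(1)} .
$$

Thus no arrangement of branches or densities hides an error better than the screens of Section 4.

The proof builds a test polynomial from the Taylor equations of the branches. A group of branches shared by both models is suppressed by a high power of its equation. Among the groups that belong to only one model, we single out the one that gives the largest value. Positivity prevents cancellation within that group. The powers needed for suppression are exactly those that screening can exploit. Appendix C gives the argument.

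## 6 Finite Queries and Finite Samples

Point queries need coarse localization. Say that a set of *anchors* in $\mathbb R^D$ *follows* a branch $\gamma$ at $u_0$ if every ball of radius $\theta H_r$ in $U\cap B(u_0,H_r)$ contains a point whose image is within $\sigma$ of an anchor. A bounded number of anchors per branch is enough, and they need not distinguish branches closer than $\sigma$.

**Corollary 6.1 (Boundedly many score evaluations).** Let $1<r<\beta$ and $a>A_s(r)$. There are $\tau>0$ and an integer $n$ such that the following holds for small $\sigma$. Suppose each anchor $\bar x$ is within $\sigma$ of both supports, and

$$
|F_\mu-F_\nu|\le\sigma^a\quad\text{on }\ \bar x+\sigma^{1+\tau}\{0,\dots,n\}^D .
$$

If the anchors follow a branch $\gamma$ of $\mu$ at $u_0$, then $\Delta_m(\gamma,u_0;\nu)<\sigma^{r(1-m/\beta)}$ for every $m<\beta$.

Any model consistent with the answers therefore recovers the junction's jets. If $a<A_s(r)$, Proposition 4.1 shows that even knowing the field at all points within $R\sigma$ of the data is insufficient.

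Now observe $N$ independent samples from the probability density proportional to $p_\mu$, and fix $m<\beta$. Say that the samples *resolve level $r$* if, for small $\sigma$, there is a confidence set of models that has coverage at least $3/4$ under every model and in which any two members satisfy $\Delta_m<\sigma^{r(1-m/\beta)}$.

**Corollary 6.2 (Sample size at the limiting resolution).** Let $N=\lceil\sigma^{-\omega}\rceil$ and $1<r<\beta$. Level $r$ is resolved if $\omega>d+2A_s(r)$, and is not resolved if $\omega<rd/\beta+2A_s(r)$. Hence, for $s\ge2$, every level $r<\beta$ is resolved if and only if

$$
\omega\ge d+3\cdot2^{s-1}(\beta-1).
$$

Appendix E proves both corollaries.

## 7 Related Work

Scores encode the dimension and geometry of smooth supports [3], and forward expansions are known near boundaries and corners [4]. At junctions, Zhao and Ni recover weighted tangent rays [2] and then curvature and density slopes [1]. Sarkar and Baichoo recover tangents under an unidentified blur [5]. The step from scores to local moments appears in [2]. The stability bounds of [1, 2] depend on the conditioning of the rays, whereas Theorem 3.1 is uniform over all arrangements. Sample-based work treats curvature estimation on one manifold [12], manifold deconvolution [13], small-noise manifold fitting [14], and noiseless stratified data [15].

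The exponent $2s-1$ is classical in super-resolution [6–8] and finite mixtures [9, 10]. We use several ideas from that literature: finite differences as hard examples [6], the tree of separation scales along a subsequence [9], polynomial tests for moment comparison [10], and reduction to a one-dimensional projection [11]. To our knowledge, screening, the matching test polynomial and formula (1) are new.

## 8 Limitations and Conclusion

**Limitations.** The results are worst-case statements about exponents. They leave open the $\sigma^{o(1)}$ factors, the endpoint $r=\beta$, and the dependence of constants on $D$. All branches have one common dimension. The target is the jets of their graphs, so edges and densities are not estimated. For $m\ge1$ or $p=2$, the extremal densities vary on a shrinking scale, and smoothness assumptions on densities might lower those exponents. We give no efficient algorithm for finding a consistent model. The two sample-size bounds meet only as $r\uparrow\beta$.

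**Conclusion.** A sufficiently small score-matching loss at one noise level certifies how every branch continues, even when branches are tangent. The necessary precision is given by (1). It agrees with point-source theory at coarse resolution, and its exponent doubles with each additional branch at the finest resolution.

## Appendix A. Analysis of the Exponent

Write $T=r-1$ and $\kappa=\beta-r$. A *configuration* consists of an integer $0\le k<s$, levels $0\le t_1\le\dots\le t_k\le T$ and integers $n_1,\dots,n_k\ge1$. With $n_0=2(s-k)-1$, we require

$$
(n_i-1)(t_i+\kappa)\le g(t_i)\quad(1\le i\le k),
\qquad\text{where}\quad g(t)=n_0t+\sum_{i=1}^kn_i(t-t_i)_+ .
\tag{5}
$$

**Lemma A.1 (Variational form).** $A_s(r)$ is the maximum of $g(T)$ over configurations. Some maximizer has $n_i\ge3$ and $t_i>0$ for all $i\ge1$.

*Proof.* Put $M_i=1+n_0+\dots+n_i$ and $W_i=n_0\kappa+\sum_{1\le j\le i}n_j(t_j+\kappa)$. Define

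$$
g_i(t)=n_0t+\sum_{1\le j\le i}n_j(t-t_j)=(M_i-1)(t+\kappa)-W_i .
$$

In a configuration, $g(t_i)=g_{i-1}(t_i)$ and $g(T)=g_k(T)$. Condition (5) therefore reads

$$
(M_{i-1}-n_i)(t_i+\kappa)\ge W_{i-1}.
\tag{6}
$$

Hence $(M_i)$ is a chain and $W_i\ge W_{i-1}M_{i-1}/(2M_{i-1}-M_i)$. This gives $g(T)\le A_s(r)$.

Conversely, take a maximizing chain and define the $t_i$ by equality in (6). Induction gives $t_i\ge0$ and $W_i\ge(M_i-1)\kappa$. The inequality $g\ge g_i$ holds whatever the order of the levels. So (5) holds and $g(T)\ge g_k(T)=A_s(r)$.

Deleting an index $i$ and lowering $k$ by one replaces $n_i(t-t_i)_+$ by $2t$. If $t_i>T$ or $n_i\le2$, this does not decrease $g$ on $[0,T]$. Delete all such indices and sort the rest. Finally, $n_i\ge3$ and $g(0)=0$ force $t_i>0$. ∎

*Proof of Theorem 3.2.* Formula (1) is a finite maximum of strictly increasing affine functions of $r$.

*Part 1.* The stated condition is $(2s-5)T\le6\kappa$. Assume it and take the maximizer of Lemma A.1. We show by induction that $n_i(t-t_i)_+\le2t$ on $[0,T]$. The claim for earlier indices gives $g(t_i)\le(2s-3)t_i$. By (5) and $n_i\ge3$,

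$$
(n_i-1)\kappa\le(2s-5)t_i\le6\kappa t_i/T .
$$

Thus $t_i/T\ge(n_i-1)/6\ge(n_i-2)/n_i$, where the last step is $(n_i-3)(n_i-4)\ge0$. This proves the claim, and so $g(T)\le(2s-1)T$. The chain with $k=0$ attains this value.

If the condition fails, then $s\ge3$. The chain $(2s-2,2s+1)$ has value $2sT-6\kappa/(2s-5)>(2s-1)T$.

*Part 2.* At $r=\beta$, formula (1) maximizes $M_k-1$. We have $M_i-1\le2(M_{i-1}-1)$, and equality is allowed. The maximum is therefore $\max_{1\le q\le s}2^{s-q}(2q-1)=3\cdot2^{s-2}$.

*Part 3.* Put

$$
\ell=\log\frac{\beta-1}{\kappa},\qquad z_i=\frac{M_i}{M_{i-1}}-1,\qquad w_i=(M_0-1)\prod_{j\le i}\frac1{1-z_j}.
$$

A chain has value $(\beta-1)(M_k-1-e^{-\ell}w_k)$. At step $i$, the ratio $w_i/M_i$ is multiplied by $(1-z_i^2)^{-1}$. The proof of Lemma A.1 shows that $w_i\ge M_i-1$.

A maximizing chain has positive value, so $w_k/M_k<e^\ell$. If $M_k>2s$, let $j$ be the first index with $M_j\ge s$. Then $M_j\le2s$ and $\sum_{i>j}z_i^2\le\ell-\log(1-1/s)$. Cauchy–Schwarz gives

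$$
\log M_k\le\log(2s)+\sqrt{s(\ell+o(1))},
$$

which proves the upper bound.

For the lower bound, fix $0<\vartheta<1$. Take $k=\lfloor\vartheta s\rfloor$, $z=\sqrt{\ell/s}$ and $M_i=M_{i-1}+\lfloor zM_{i-1}\rfloor$. Since $zM_0\to\infty$, this is a chain for large $s$, and $z_i=(1-o(1))z$ uniformly. We get $w_k/M_k\le e^{\vartheta\ell+o(1)}$, so its value is at least $cM_k$. Also $\log M_k\ge(\vartheta-o(1))\sqrt{s\ell}$. Let $\vartheta\uparrow1$. ∎

## Appendix B. Construction of Screened Junctions

### B.1 Oscillations with prescribed moments

**Lemma B.1.** For each $n\ge1$ there is a smooth function $\Theta(v;\xi)$, defined for $v\in\mathbb R$ and $\xi=(\xi_0,\dots,\xi_n)$ near zero, with the following properties. It is 1-periodic in $v$ and vanishes near the integers. For $0\le b\le n$, the function

$$
G_b(v;\xi)=(1+\xi_0)\Theta(v;\xi)^b-\Theta(v;0)^b-\xi_b
$$

is orthogonal on $[0,1]$ to all polynomials of degree at most $n$.

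There is also a smooth periodic $\widetilde\Theta\ne\Theta(\cdot;0)$, vanishing near the integers, for which $\widetilde\Theta^b-\Theta(\cdot;0)^b$ has the same orthogonality for $b\le n$.

*Proof.* Choose $\phi_0\in C_c^\infty(0,1)$ equal to $e^v$ on an interval. The functions $v^l\phi_0^{b-1}$, for $0\le l\le n$ and $1\le b\le n$, are linearly independent. Hence the map $\phi\mapsto(\int_0^1v^l\phi^b)_{l,b}$ has surjective differential at $\phi_0$. This remains true on $\phi_0+E$ for a suitable finite-dimensional $E\subset C_c^\infty(0,1)$.

Apply a smooth local right inverse to the targets

$$
\frac{1}{1+\xi_0}\left(\int_0^1v^l\phi_0^b\,dv+\frac{\xi_b}{l+1}\right),
$$

and extend periodically. This handles $b\ge1$, and $G_0=0$ identically. If $\dim E$ exceeds the number of equations, the level set through $\phi_0$ has positive dimension. This gives $\widetilde\Theta$. ∎

### B.2 A divided difference with small coefficients

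We now prove Proposition 4.1. Formula (1) is continuous in $\beta$. By Lemma A.1, there are $\beta'>\beta$ and a configuration for $\kappa=\beta'-r$ with $g(T)>a$, all $n_i\ge3$ and all $t_i>0$. Choose $\beta<\beta_1<\beta_2<\beta'$ and set

$$
q=s-k,\quad \delta=\sigma^r,\quad y_i=i\,\sigma^{r-t_i},\quad h=\sigma^{\beta_1/\beta},\quad \eta=\sigma^{\beta_2}.
$$

Then $\eta\ll\delta\ll y_i\le s\sigma$, $\ \eta\le h\ll\sigma$, and $\eta h^{-\beta}\to0$. Fix $n\ge\max_in_i$ with $(h/\sigma)^n\le\sigma^{g(T)}$.

For a parameter $\chi$, consider the rational function

$$
S(y)=\frac{(2q-1)!\,(\delta\chi)^{2q-1}}{\prod_{j=1}^{2q}(y-j\delta\chi)}\prod_{i=1}^k\Big(\frac{y_i}{y_i-y}\Big)^{n_i}
=\sum_{j=1}^{2q}\frac{w_j(\chi)}{y-j\delta\chi}+\sum_{i=1}^k\sum_{b<n_i}\frac{\xi_{i,b}(\chi)\,\eta^b}{(y-y_i)^{b+1}} .
\tag{7}
$$

Put $\xi_{i,b}=0$ for $n_i\le b\le n$, and write $\xi_i=(\xi_{i,b})_b$. The simple residues are

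$$
w_j(\chi)=(-1)^j\binom{2q-1}{j-1}\prod_i(1-j\delta\chi/y_i)^{-n_i},
$$

and the product tends to one.

For complex $|\chi|\le4$ and $|y-y_i|=y_i/(4s)$,

$$
|S(y)|\le\frac C{y_i}\Big(\frac\delta{y_i}\Big)^{2q-1}\prod_j\min\{1,y_j/y_i\}^{n_j}\le\frac{C\sigma^{g(t_i)}}{y_i}.
$$

Integrate around this circle. For $b<n_i$, condition (5) and $\beta_2<\beta'$ give

$$
|\xi_{i,b}(\chi)|\le C\sigma^{g(t_i)-b(t_i+\beta_2-r)}\longrightarrow0 .
$$

These coefficients are holomorphic in $\chi$, so each of their derivatives is bounded for $|\chi|\le3$. The same is true of the $w_j$. At $\chi=0$ we have $\xi_i=0$ and $\sum_jw_j=0$.

### B.3 The two models

Work in $\mathbb R^{d+1}\subset\mathbb R^D$ with $U=[0,1]\times[-1,1]^{d-1}$. Take smooth cutoffs $\zeta,\tilde\zeta$ with values in $[0,1]$. Let $\zeta$ equal one on $B(0,1/2)$ and vanish outside $B(0,1)$. Let $\tilde\zeta$ equal one on $B(0,2)$ and vanish outside $B(0,3)$. Set $\chi=\chi(u)=e^{u_1/H}\zeta(u/H)$.

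Every branch is the graph of $(u_1/H)\,y(u)$ for one of the following functions $y$.

- **Inner branches.** For $1\le j\le2q$, take $y=j\delta\chi$ with density $|w_j(\chi)|$. Assign even $j$ to $\mu$ and odd $j$ to $\nu$.
- **Screens.** For $1\le i\le k$, give $\mu$ the branch
$$
y=y_i+\eta\,\tilde\zeta(u/H)\,\Theta(u_1/h;\xi_i(\chi))
$$
with density $1+\xi_{i,0}(\chi)$. Give $\nu$ the same branch with $\xi_i$ replaced by zero.

Each model has $q+k=s$ branches. The $C^{\beta-1}$ norm of each gradient is at most $C(\delta H^{-\beta}+\sigma/H+\eta h^{-\beta})\to0$. The densities lie in $[1/2,4^s]$. So both are models, and property 3 holds.

The slopes at the origin are the distinct numbers $j\delta/H$ and $y_i/H$. Put $v=u_1/H$. Near the origin, the graph with $j=2$ differs from each graph of $\nu$ by either $(2-j)\delta ve^v$ with $j$ odd, or $2\delta ve^v-y_iv$. For $m\ge1$, the $m$th derivative of this difference in $u_1$ at zero has size at least $\delta H^{-m}$. For $m=0$, evaluate the graphs at $u=(H/2,0,\dots,0)$ and use $\eta\ll\delta\ll y_i$. This proves property 1.

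### B.4 Cancellation after smoothing

Fix $z$ within $R\sigma$ of $\operatorname{supp}\mu$. By (2),

$$
I:=\int e^{-|x-z|^2/(2\sigma^2)}\,d\mu(x)\ge e^{-R^2}.
$$

Let $\psi(x)$ be this Gaussian, or $\sigma$ times one of its first derivatives. Put

$$
\psi_u(y)=\psi(u,u_1y/H),\qquad K(u)=e^{-|(u,0)-z|^2/(2\sigma^2)}+e^{-2R^2}.
$$

Within $3R\sigma$ of $z$, a displacement of size $C\sigma$ changes the Gaussian by a factor at most $e^{CR}$. Outside that ball, the second term of $K$ dominates. This gives three facts for $|u|\le2H$ and $|y|\le C\sigma$:

- derivatives of $\psi_u(y)$ of order $l$ in $(u,y)$ are at most $\sigma^{-l-o(1)}K(u)$;
- moving $u$ by at most $\sigma$ changes $K$ by a factor at most $\sigma^{-o(1)}$;
- $\int_{U\cap B(0,2H)}K\le\sigma^{-o(1)}I$, by comparison with the branch $j=2$.

If $|z|\ge3H$, the last integral is negligible relative to $I$.

Write $\int\psi\,d(\mu-\nu)=\int_U(E_0+E_1+\dots+E_k)\,du$, where

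$$
E_0=\sum_jw_j\psi_u(j\delta\chi)+\sum_{i,b}\xi_{i,b}\frac{\eta^b}{b!}\psi_u^{(b)}(y_i).
$$

Here $E_i$ is the difference between the integrands of the two $i$th screens, minus the terms of $E_0$ with index $i$. All these functions vanish for $|u|\ge H$.

By (7), $E_0$ equals $\pm(2q-1)!(\delta\chi)^{2q-1}\prod_iy_i^{n_i}$ times a divided difference of $\psi_u$ of order $2q-1+\sum_{i\ge1} n_i$. The mean value theorem for divided differences gives

$$
|E_0|\le\sigma^{-o(1)}(\delta/\sigma)^{2q-1}\prod_i(y_i/\sigma)^{n_i}K(u)=\sigma^{g(T)-o(1)}K(u).
$$

For $|u|\le2H$, Taylor expansion at $y_i$ gives

$$
E_i=J(u,u_1/h)+O\big((\eta/\sigma)^{n+1}\sigma^{-o(1)}K(u)\big),
\qquad
J(u,v)=\sum_{b\le n}\frac{\eta^b}{b!}\psi_u^{(b)}(y_i)\,G_b\big(v;\xi_i(\chi(u))\big).
$$

For each $u$, the function $J(u,\cdot)$ is orthogonal to polynomials of degree at most $n$. So are its derivatives in $u$.

Fix $u_2,\dots,u_d$ and split the $u_1$ integral into intervals $[lh,(l+1)h]$ with $l\ge0$. Those that meet $\{|u|\le H\}$ lie in $U\cap B(0,2H)$. On each, write $u_1=lh+hv$ and expand $J$ in its first argument at $u_1=lh$ to order $n$. Every polynomial term integrates to zero in $v$. The remainder is at most $(h/\sigma)^{n+1}\sigma^{-o(1)}K(u)$. By the choice of $n$,

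$$
\Big|\int\psi\,d(\mu-\nu)\Big|\le\sigma^{g(T)-o(1)}\int_{U\cap B(0,2H)}K .
$$

Hence $|p_\mu-p_\nu|+\sigma|\nabla(p_\mu-p_\nu)|\le\sigma^{g(T)-o(1)}p_\mu$ at $z$, and the factor is negligible when $|z|\ge3H$. The bound $I\ge e^{-R^2}$ also gives $|F_\mu(z)|\le CR$. Property 2 follows because $g(T)>a$.

Finally, for $\psi=1$ all the $E_i$ vanish, so the masses are equal. ∎

## Appendix C. Proof of the Moment Gap

It suffices to show that every sequence of instances with $\sigma\to0$ has a subsequence on which the bound holds. We pass to subsequences freely and use the rescaled coordinates of (4). Write $T=r-1$, $\kappa=\beta-r$ and $b=\beta-1=T+\kappa$.

For a polynomial $P$, let $\|P\|$ be the size of its largest coefficient. For polynomials of bounded degree, compactness of the unit sphere gives

$$
\|PQ\|\asymp\|P\|\,\|Q\|.
\tag{8}
$$

### C.1 Common coordinates

Mass outside $B(0,R)$ contributes negligibly to the Gaussian-weighted moments. Keep only the branches whose supports meet this ball. Give the index $0$ to a branch of $\mu$ through $x_*$.

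Choose a support point in the ball on each branch. We may assume that the tangent planes at these points converge. Fix a linear map $\pi:\mathbb R^D\to\mathbb R^d$ of norm at most one that is invertible on every limiting plane.

By the inverse function theorem, the part of branch $j$ in $B(0,R)$ lies in a patch $\{\Phi_j(u):|u|\le R\}$, where $\pi\Phi_j(u)=u$ and $\Phi_j$ is uniformly Lipschitz. Its Taylor polynomial $\Pi_j$ at zero, of degree $\lceil\beta\rceil-1$, satisfies

$$
\|\Pi_j\|\le CR,\qquad |\Phi_j(u)-\Pi_j(u)|\le C\sigma^bR^\beta\quad(|u|\le R).
\tag{9}
$$

The patch is connected, contains a support point, and lies in $B(0,CR)$. Since $x_*$ is exposed, the patch avoids the edge and so lies in the support of its branch.

Let $P$ have bounded degree and $\|P\|\le\sigma^{-o(1)}$. Up to a negligible error,

$$
\int Pe^{-|x|^2/2}\,d(\bar\mu-\lambda\bar\nu)=\sum_j\pm\int_{|u|\le R}P(\Phi_j(u))\,\omega_j(u)\,du,
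\qquad\omega_j\asymp e^{-|\Phi_j|^2/2}.
\tag{10}
$$

The sign is positive for branches of $\mu$ and negative for those of $\nu$.

Choose a unit vector $e$ with $\|\langle e,\Pi_j-\Pi_0\rangle\|\ge c\|\Pi_j-\Pi_0\|$ for all $j$. This only requires avoiding at most $2s$ thin equatorial bands of the sphere. Put $u=\pi x$, $y=\langle e,x\rangle$ and $Y_j=\langle e,\Pi_j\rangle$. We may assume that the limits

$$
v_{ij}=\min\Big\{b,\ \lim\frac{\log\|Y_i-Y_j\|}{\log\sigma}\Big\}\in[0,b]
$$

exist, with $v_{jj}=b$. The triangle inequality gives $v_{ij}\ge\min\{v_{il},v_{lj}\}$. We record three consequences of (9).

**(a)** On patch $j$, we have $|y-Y_l(u)|\le\sigma^{v_{jl}-o(1)}$ for every $l$.

**(b)** If $v_{0j}>0$, then $\|\Pi_j-\Pi_0\|\to0$. Since $|x_*|\le1$ in these coordinates, $\omega_j\ge c$ on $\{|u|\le1\}$.

**(c)** Every branch $j$ of $\nu$ has $v_{0j}\le T$. Indeed, exposure gives $|\Phi_j-\Phi_0|\ge\sigma^{T+o(1)}$ at $u=\pi x_*$, and $T<b$.

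### C.2 Groups and multiplicities

Let $\{j:v_{0j}>T\}$ be one group, represented by $0$. Partition the other branches by the equivalence relation $v_{ij}=b$, and choose a representative for each class. If $j$ belongs to the group of $a$ and $l$ is another representative, then

$$
v_{jl}=v_{al}<v_{ja}.
\tag{11}
$$

Call the group of $a$ *pure* if $v_{0a}>0$ and all its branches belong to one model. By (c), the group of $0$ is pure. Call every other group a *screen*. Below, $a,a'$ denote pure representatives and $i,i'$ denote screen representatives. Put $t_i=T-v_{0i}\in[0,T]$.

Let $k$ be the number of screens with $t_i<T$. Each contains a branch from both models. Therefore $k<s$, and there are at most $n_0=2(s-k)-1$ pure groups besides that of $0$.

Define integers $n_i$, recursively in increasing order of $t_i$, by

$$
g(t)=n_0t+\sum_in_i(t-t_i)_+,\qquad n_i=1+\Big\lfloor\frac{g(t_i)}{t_i+\kappa}\Big\rfloor .
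\tag{12}
$$

Each $n_i$ is at most $n_0$ plus the sum of its predecessors, so all are bounded in terms of $s$. The screens with $t_i<T$ form a configuration, and those with $t_i=T$ do not affect $g$ on $[0,T]$. Lemma A.1 gives $g(T)\le A_s(r)$.

### C.3 A polynomial that isolates one pure group

For each pure representative $a$, define

$$
P_a=\prod_{a'\ne a}(y-Y_{a'}(u))\prod_i(y-Y_i(u))^{n_i},\qquad
V_a=\sum_{a'\ne a}v_{aa'}+\sum_in_iv_{ai}.
$$

Let $Q_a(u)$ be the result of substituting $y=Y_a(u)$ in $P_a$. By (8), $\|Q_a\|=\sigma^{V_a+o(1)}$.

Choose $a$ to minimize $V_a$. Then

$$
V_a\le V_0\le n_0T+\sum_in_i(T-t_i)=g(T)\le A_s(r).
\tag{13}
$$

We claim that, for some $\tau>0$,

$$
P_a=\begin{cases}Q_a+O(\sigma^{V_a+\tau})&\text{on patches in the group of }a,\\ O(\sigma^{V_a+\tau})&\text{on all other patches.}\end{cases}
\tag{14}
$$

*A patch $j$ in the group of $a$.* Write each factor $y-Y_l$ as $(Y_a-Y_l)+(y-Y_a)$. By (a) and (11), the second term has a strictly larger exponent than the first. Expanding the product proves the first line.

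*A patch $j$ in another pure group $a'$.* By (a) and (11), $P_a$ is bounded with exponent

$$
V_{a'}-v_{a'a}+v_{ja'}>V_{a'}\ge V_a .
$$

*A patch in screen $i$.* Here $P_a$ is bounded with exponent

$$
n_ib+\sum_{a'\ne a}v_{ia'}+\sum_{i'\ne i}n_{i'}v_{ii'} .
\tag{15}
$$

We have $b=v_{0i}+t_i+\kappa$. The triangle inequality gives

$$
v_{ii'}\ge v_{0i'}-(t_i-t_{i'})_+,\qquad v_{ia'}\ge v_{0a'}-t_i\quad(a'\ne0).
$$

If $a\ne0$, the middle sum in (15) contains the index $0$ in place of $a$. That term satisfies $v_{i0}=T-t_i\ge v_{0a}-t_i$, which is the same lower bound. In either case, (15) is at least

$$
V_0+n_i(t_i+\kappa)-g(t_i).
$$

By (12), this exceeds $V_0\ge V_a$. There are finitely many strict inequalities in these three cases, so (14) follows.

### C.4 Conclusion

Insert $P=P_aQ_a/\|Q_a\|$ into (10). This is a polynomial in $x$ with $\|P\|\le\sigma^{-o(1)}$ and degree at most some $l_*(s,\beta)$. All branches in the group of $a$ carry the same sign. By (14) and (b),

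$$
\Big|\int Pe^{-|x|^2/2}\,d(\bar\mu-\lambda\bar\nu)\Big|
\ge c\int_{|u|\le1}\frac{Q_a^2}{\|Q_a\|}\,du-\sigma^{V_a+\tau-o(1)}
\ge\sigma^{V_a+o(1)} .
$$

Some moment of degree at most $l_*$ is therefore at least $\sigma^{V_a+o(1)}$ in size. Inequality (13) proves Proposition 5.2. ∎

## Appendix D. Proof of the Resolution Law

### D.1 From jets to exposed points

*Proof of Lemma 5.1.* Write $H=H_r$. By convexity, $U\cap B(u_0,H)$ contains a ball of radius $cH$.

Let $\Psi_j$ be an equation of $\nu$. On $|v|\le1$, the function $\Psi_j(\gamma(u_0+Hv))$ is within $CH^\beta=C\sigma^rR^{-\beta}$ of its Taylor polynomial $Q_j$. The hypothesis gives

$$
\|Q_j\|\ge cH^m\sigma^{r(1-m/\beta)}=c\sigma^rR^{-m}.
$$

By equivalence of norms on polynomials, each ball of fixed radius in $\{|v|\le1\}$ contains a smaller ball of fixed radius on which $|Q_j|\ge c\|Q_j\|$. Apply this successively to the at most $s$ equations. Since $m<\beta$ and the $\Psi_j$ are uniformly Lipschitz, we obtain a ball $B_1\subset U\cap B(u_0,H)$ of radius $\theta_1H$ on which

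$$
\operatorname{dist}(\gamma(u),\operatorname{supp}\nu)\ge c\sigma^rR^{-m}\ge\sigma^rR^{-\beta}.
$$

It remains to avoid the edges. The part of an edge within $CH$ of $\gamma(u_0)$ is a Lipschitz image of a piece of convex boundary of diameter $O(H)$. It can be covered by $C\theta^{1-d}$ balls of radius $\theta H$. Also $|\gamma(u)-\gamma(u')|\ge|u-u'|$. Hence the points $u\in B_1$ whose images lie within $2(1+L)\theta H$ of an edge have volume at most $C\theta H^d$.

For a small fixed $\theta<\theta_1/2$, these points do not cover the concentric half of $B_1$. A ball of radius $\theta H$ about an uncovered point has image at distance at least $\theta H\gg R^2\sigma$ from all edges. ∎

### D.2 From scores to moments

We use the following standard consequence of Sobolev interpolation. Suppose a function $G$ has fixed bounds on derivatives of every order on a ball about zero, and has $L^2$ norm $O(\epsilon)$ there, with $\epsilon\le1$. Then

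$$
|\nabla^lG(0)|\le C_{l,\tau}\,\epsilon^{1-\tau}\qquad\text{for all }l\text{ and }0<\tau<1.
\tag{16}
$$

By (2), the derivatives of $\Lambda_\mu$ are uniformly bounded on each fixed ball. If $\bar x$ is within $C\sigma$ of $\operatorname{supp}\mu$, then also $\Lambda_\mu\asymp1$ there.

**Lemma D.1.** If $\bar x\in\operatorname{supp}\mu$ and $\varepsilon(\bar x)\le1$, there is $\lambda\asymp1$ such that, for all $l$ and $0<\tau<1$,

$$
|\nabla^l(\Lambda_\mu-\lambda\Lambda_\nu)(0)|\le C_{l,\tau}\,\varepsilon(\bar x)^{1-\tau}.
$$

*Proof.* By (4) and the Poincaré inequality on $B(0,3)$, some $\lambda>0$ satisfies

$$
\|\log\Lambda_\mu-\log(\lambda\Lambda_\nu)\|_{L^2(B(0,3))}\le C\varepsilon(\bar x).
$$

The function $\log(\lambda\Lambda_\nu)$ is convex and bounded in $L^2(B(0,3))$. It is therefore uniformly bounded on $B(0,2)$.

It follows that the probability measure proportional to $e^{-|x|^2/2}\bar\nu$ has a bounded moment generating function on $B(0,2)$. So $\operatorname{supp}\bar\nu$ meets a fixed ball, which gives $\Lambda_\nu(0)\asymp1$ and $\lambda\asymp1$.

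Exponentiating gives $\|\Lambda_\mu-\lambda\Lambda_\nu\|_{L^2(B(0,2))}\le C\varepsilon(\bar x)$. Apply (16). ∎

### D.3 Proof of Theorem 3.1

*Lower bound on the infimum.* Suppose $\Delta_m(\mu,\nu)\ge\sigma^{r(1-m/\beta)}$. By Lemma 5.1, the exposed points have $\mu$-measure at least $cH_r^d$. One of them, $\bar x$, satisfies $\varepsilon(\bar x)\le CH_r^{-d/p}\mathcal L_p$.

Either $\varepsilon(\bar x)>1$, or Lemma D.1 and Proposition 5.2 give $\varepsilon(\bar x)^{1-\tau}\ge\sigma^{A_s(r)+o(1)}$ for every $\tau$. In both cases, $\mathcal L_p\ge\sigma^{A_s(r)+rd/(p\beta)+o(1)}$.

*Upper bound on the infimum.* Apply Proposition 4.1 with $1<r'<r$, $a<A_s(r')$ and $H=R\sigma^{r'/\beta}$. For small $\sigma$, we have $\Delta_m\ge\sigma^{r(1-m/\beta)}$.

For $x\in\operatorname{supp}\mu$, both normalized scores at $x+\sigma Z$ are at most $|Z|+2L/\sigma$ in size. So the event $|Z|>R$ contributes negligibly to $\varepsilon(x)$. Thus $\varepsilon(x)\le2\sigma^a$, and $\varepsilon(x)$ is negligible for $|x|\ge4H$. By (2), $\mathcal L_p\le C\sigma^aH^{d/p}$. Let $r'\uparrow r$ and $a\uparrow A_s(r)$.

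*The case $r>\beta$.* Choose $\beta<\beta_1<\beta_2$ so close to $\beta$ that $\beta_2-m\beta_1/\beta<r(1-m/\beta)$. Take $h,\eta,U,\zeta$ as in Appendix B, with $H=1/4$. Use two one-branch models of density one, with

$$
y=\eta\,\zeta(u/H)\,\Theta(u_1/h;0)\qquad\text{and}\qquad y=\eta\,\zeta(u/H)\,\widetilde\Theta(u_1/h).
$$

Then $\Delta_m\ge c\eta h^{-m}\ge\sigma^{r(1-m/\beta)}$.

Repeat the two Taylor expansions of Section B.4, now at height zero and with $\zeta^b(\Theta^b-\widetilde\Theta^b)$ in place of $G_b$. There is no term $E_0$. They give $\mathcal L_p\le(h/\sigma)^n\sigma^{-o(1)}$. The integer $n$ is arbitrary, so the infimum is negligible. ∎

## Appendix E. Point Queries and Samples

*Proof of Corollary 6.1.* Choose $\tau>0$ with $a-\tau l_*>A_s(r)$, and $n\ge\max\{l_*,a/\tau\}$. If the conclusion fails, Lemma 5.1 gives an anchor $\bar x$ within $\sigma$ of an exposed point.

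Both supports are within $\sigma$ of $\bar x$. Hence $G=\nabla\log\Lambda_\mu-\nabla\log\Lambda_\nu$ has bounded derivatives on the unit ball. By (4), its Taylor polynomial of degree $n$ is $O(\sigma^a)$ on $\sigma^\tau\{0,\dots,n\}^D$. Values on $\{0,\dots,n\}^D$ determine a polynomial of degree $n$, so

$$
|\nabla^lG(0)|\le C\sigma^{a-\tau l}\qquad(l\le n).
$$

Take $\lambda=\Lambda_\mu(0)/\Lambda_\nu(0)\asymp1$. Normalized moments are polynomials in cumulants, and the cumulants here are bounded. All moment differences through degree $l_*$ are therefore $O(\sigma^{a-\tau l_*})$. This contradicts Proposition 5.2. ∎

*Proof of Corollary 6.2.* We use the relative Vapnik–Chervonenkis inequality [16, Section 5.1]. For a class of finite VC dimension, with probability at least $1-1/N$, every set $Q$ in the class satisfies

$$
|\widehat P(Q)-P(Q)|\le C\Big(\sqrt{P(Q)\log N/N}+\log N/N\Big).
$$

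Let $\omega>d+2A_s(r)$. Axis-parallel boxes with sides at most $2\sigma$ have probability at most $C\sigma^d$. Take as confidence set all models whose sampling law is within $\sqrt{\sigma^d/N}\,\log N$ of $\widehat P$ on every such box. Its coverage tends to one.

Suppose two members $\mu,\nu$ have $\Delta_m\ge\sigma^{r(1-m/\beta)}$. Center the window at an exposed point, and put $\lambda=\mu(\mathbb R^D)/\nu(\mathbb R^D)\asymp1$. On $[-1,1]^D$, the function

$$
G(z)=\int_{\prod_i[-1,z_i]}e^{-|w|^2/2}(\Lambda_\mu-\lambda\Lambda_\nu)(w)\,dw
$$

has bounded derivatives and size at most $\sigma^{(\omega-d)/2-o(1)}$. We also have $\Lambda_\mu-\lambda\Lambda_\nu=e^{|z|^2/2}\partial_1\cdots\partial_DG$. By (16), each moment difference is at most $\sigma^{(1-\tau)(\omega-d)/2-o(1)}$. For small $\tau$, this contradicts Proposition 5.2.

Now let $\omega<rd/\beta+2A_s(r)$. Use the screened pair from Section D.3, with $r'$ and $a$ chosen so that $\omega<r'd/\beta+2a$. The two measures have equal mass, and their supports are within $C\sigma$ of each other. By Proposition 4.1, the squared Hellinger distance between the sampling laws is at most $C\sigma^{2a}H^d=o(1/N)$.

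The total variation distance between the $N$-fold products therefore tends to zero. A confidence set with coverage $3/4$ contains both models with probability at least $1/2-o(1)$, so level $r$ is not resolved.

The final assertion follows from Theorem 3.2 by letting $r\uparrow\beta$. ∎
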